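# Tuning on-demand agent invitations without knowing the service time distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the service system of Nguyen and Stolyar. Customers arrive as a Poisson process, invited agents accept at an exponential rate $\beta$, and after each service an agent returns with probability $\alpha<1$. Invitations can be withdrawn, and are controlled by queue-length feedback with gains $\gamma$ and $\epsilon$. We ask which gains work for every service time distribution with finite mean.

Let $\rho=\alpha^2\epsilon/(\beta\gamma^2)$. If $\rho<(1+\sqrt{1-\alpha^2})/2$, and in particular if $\epsilon\le\beta\gamma^2/2$, we prove that the fluid model, including its reflecting boundary, is globally stable for every such distribution. Under the same condition, and for integer $\gamma$, both long-run mean queue lengths in the stochastic system are $O(\sqrt\Lambda)$ as the arrival rate $\Lambda$ grows. The leading constant in this bound does not depend on the distribution. If $\rho\ge\pi^2$, some uniform service time distribution makes the fluid model oscillate. As $\alpha\to0$, the critical value of $\rho$ is asymptotically $4$.

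## 1 Introduction

We study a system in which servers, called *agents*, are invited on demand and respond after a random delay. An agent who completes a service may leave, or may return for another customer. A feedback scheme, proposed in [7], adjusts the number of pending invitations according to the queue lengths and their increments. Its purpose is to keep both the customer queue and the agent queue short.

Pang and Stolyar [5] analyzed this scheme when agents never return, in which case service times play no role. For $\epsilon<\beta\gamma^2/4$ they proved global stability of the fluid limits, and they outlined a proof of diffusion-scale tightness in steady state. Nguyen and Stolyar [3] added returning agents with exponential service times. Their fluid limit is a switched linear system with a reflecting boundary. They obtained sufficient conditions for *local* stability, meaning stability with the boundary removed, and extended these conditions in [4]. Both papers leave global stability as a conjecture.

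When agents return, the service time becomes a delay inside the feedback loop. A backlog of customers postpones some services, and so causes a shortage of returning agents one service time later. The scheme is given no information about this delay. This suggests a question: *can the gains be chosen so that the scheme works whatever the service time distribution is, and how large must $\gamma$ be?*

For i.i.d. service times with finite mean, we show that the required $\gamma$ is of order $\alpha\sqrt{\epsilon/\beta}$.

- Under an explicit condition, implied by $\gamma>\sqrt2\,\alpha\sqrt{\epsilon/\beta}$, the fluid model is globally stable for every distribution (Theorem 1).
- Under the same condition, for integer $\gamma$ and large $\Lambda$, the long-run mean queues of the stochastic system are $O(\sqrt\Lambda)$ (Theorem 2).
- If $\gamma\le\pi^{-1}\alpha\sqrt{\epsilon/\beta}$, the fluid model oscillates for some distribution. As $\alpha\to0$, the critical gain is asymptotic to $\frac12\alpha\sqrt{\epsilon/\beta}$ (Theorem 3).

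Theorem 1 covers both parameter regions of [3]. So even for exponential service it strengthens the conclusions of that paper from local to global stability.

The proofs use several known ideas. We write the system equations by comparison with an infinite-server queue, as Reed [6] did for the $G/GI/N$ queue. We then apply a small-gain argument [10] with storage functions [9]. Ebihara et al. [2] show how nonnegativity of the feedback signal can sharpen such arguments. Our periodic solutions for deterministic service come from rigorous harmonic balance, in the manner of [1].

The main new step concerns the boundary, where reflection can increase the natural storage functions. Constrained integral controllers have been analyzed under passivity assumptions; see, e.g., [8]. Here we truncate the storage function, and obtain an $L^2$ bound that survives both reflection and noise.

### 1.1 Organization of the paper

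Section 2 recalls standard facts. Section 3 defines the model, and Section 4 states the results. Section 5 proves the $L^2$ bound. The three theorems are proved in Sections 6–8. Section 9 gives examples, and Section 10 concludes.

### 1.2 Basic notations and conventions

We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and $x\wedge y=\min\{x,y\}$. For a distribution function $G$, let $\bar G=1-G$ and $(G*h)(t)=\int_{[0,t]}h(t-s)\,G(ds)$. The norm of $L^2[0,T]$ is $\|\cdot\|_T$. We set
$$\operatorname{osc}_n h=\sup_{n\le t\le n+1}|h(t)-h(n)|,\qquad \langle h\rangle=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Th(t)\,dt .$$
For $h\ge0$, the upper limit may be taken along integers. The letter $K$ denotes a constant that may change from line to line. It never depends on the arrival rate, the service time distribution, the initial state or the time horizon.

## 2 Some background facts

**Proposition 1** (Plancherel, Minkowski). *A causal filter with a proper rational transfer function $H$, whose poles lie in $\operatorname{Re}s<0$, satisfies $\|Hh\|_T\le\sup_\omega|H(i\omega)|\,\|h\|_T$. Convolution with a measure of mass $m$ on $[0,\infty)$ has norm at most $m$ on $L^2[0,T]$.*

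**Proposition 2.** *Let $\Phi$ be formed from finitely many absolutely continuous functions $h_j$ by taking maxima and minima. Then $\Phi$ is absolutely continuous, and $\Phi'=h_j'$ almost everywhere on $\{\Phi=h_j\}$.*

**Proposition 3** (Poincaré–Miranda). *Let $h_1,h_2$ be continuous on a rectangle. Suppose $h_1$ has opposite signs on one pair of opposite sides, and $h_2$ on the other pair. Then they have a common zero.*

## 3 Model and algorithm

The model is that of [3], except for the service times. Customers arrive as a Poisson process of rate $\Lambda$ and are served in order of arrival. Each pending invitation is accepted at rate $\beta>0$. A waiting customer and a waiting agent are matched at once.

Service times are i.i.d., with a distribution $G$ on $(0,\infty)$ of finite mean $1/\mu$. After a service, the agent independently rejoins the agent queue with probability $\alpha\in[0,1)$, and otherwise leaves.

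Let $X$ be the number of pending invitations, and let $Y$ be the agent queue length minus the customer queue length. We use Scheme B of [3], whose parameters are $\epsilon>0$ and an integer $\gamma\ge1$:

1. When a customer arrives, $X$ increases by $\gamma$.
2. When an agent accepts or returns, $X$ decreases by $\gamma\wedge X$.
3. At rate $\epsilon Y^-$, $X$ increases by one. At rate $\epsilon Y^+1\{X>0\}$, it decreases by one.

An initial state consists of $X(0)$, $Y(0)$ and the finitely many return times of agents already in service.

The *fluid model* replaces each flow by its mean. Here the arrival rate is $\lambda>0$, and $\gamma$ may be any positive number. A *fluid trajectory* is a locally Lipschitz pair $(x,y)$, with $x\ge0$, such that
$$
\begin{aligned}
y(t)&=y(0)-\lambda t+\beta\int_0^tx+r_0(t)+\alpha(G*k)(t),\qquad k(t)=\lambda t+y^-(0)-y^-(t),\\
x'&=-\gamma y'-\epsilon y+l',\qquad l'\ge0,\qquad x\,l'=0\quad\text{a.e.}
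\end{aligned}\tag{1}
$$
The function $r_0$ describes returns of the agents initially in service. It may be any bounded nondecreasing locally Lipschitz function with $r_0(0)=0$.

The amount $k$ that has entered service is automatically nondecreasing. Indeed, $k'=\lambda$ a.e. on $\{y\ge0\}$, and $k'=\beta x+r_0'+\alpha G*k'$ a.e. on $\{y<0\}$. Hence $\operatorname{ess\,sup}(k')^-\le\alpha\operatorname{ess\,sup}(k')^-$ on each $[0,T]$.

For exponential $G$, with initial amount $z_0$ in service, take $r_0(t)=\alpha z_0(1-e^{-\mu t})$. Then (1) is the fluid limit of [3, Theorem 1] without centering. For general $G$ we take (1) as a definition. Our stochastic result is proved directly and does not use a fluid limit theorem.

## 4 Main results

The fluid model is *globally stable* if, for every $\lambda>0$, all trajectories converge to the equilibrium $((1-\alpha)\lambda/\beta,\,0)$. It *oscillates* if, for every $\lambda>0$, each neighborhood of the equilibrium contains a nonconstant periodic trajectory. Our basic condition is
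$$\rho:=\frac{\alpha^2\epsilon}{\beta\gamma^2}<\frac{1+\sqrt{1-\alpha^2}}2 .\tag{2}$$
If $\epsilon\le\beta\gamma^2/2$, then (2) holds for every $\alpha<1$.

**Theorem 1** (Global stability). *Under (2), the fluid model is globally stable for every $G$ with finite mean.*

**Theorem 2** (Queue lengths). *Suppose (2) holds and $\gamma$ is an integer. There exist $C$ and $\Lambda_0$, depending only on $\alpha,\beta,\gamma,\epsilon$, with the following property. For every $\Lambda\ge\Lambda_0$, every $G$ with finite mean $1/\mu$, and every initial state,*
$$\langle (Y^-)^2\rangle\le C\Lambda,\qquad \langle Y^+\rangle\le\langle Y^-\rangle+C(1+\mu^{-2}).$$

Thus the mean customer queue is at most $\sqrt{C\Lambda}$, and the mean agent queue exceeds it by at most a constant.

**Theorem 3** (Sharpness).

*(i) If $\rho\ge\pi^2$, the fluid model oscillates for some uniform distribution $G$. The mean of $G$ can be taken arbitrarily large.*

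*(ii) For every $\delta\in(0,4)$ there is $\alpha_0>0$ such that the following hold for $0<\alpha<\alpha_0$ and all positive $\beta,\gamma,\epsilon$.*

- *If $\rho\le4-\delta$, the conclusions of Theorem 1 and, for integer $\gamma$, of Theorem 2 hold.*
- *If $\rho\ge4+\delta$, the fluid model oscillates for some deterministic service time.*

## 5 An $L^2$ bound for the reflected system

In Sections 5–8 we choose the unit of time so that $\beta\epsilon=1$, and put $a=\beta\gamma$. Then $\rho=\alpha^2/a^2$.

With $Q=-Y$ and $U=\beta X$, both the fluid and the stochastic models will be written as
$$Q(t)=f(t)+\int_0^t(c-U)+N_1(t),\qquad U(t)=c+aQ(t)+\int_0^tQ+L(t)+N_2(t).\tag{3}$$
Here $c>0$ is the equilibrium acceptance rate, $f$ is the shortage of returning agents, and $N=(N_1,N_2)$ is a disturbance.

By a *solution* of (3) we mean right-continuous functions with left limits that satisfy (3) and the following conditions. First, $U\ge0$ and $f\ge0$. Second, $L(0)=0$, $L$ is nondecreasing, and $dL$ is carried by $\{U=0\}$. Third, on bounded intervals $L$ is absolutely continuous apart from finitely many jumps.

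Call $\kappa\ge1$ a *gain bound* if there is $K=K(a,\kappa)$ such that every solution, for every $c>0$ and integer $T\ge1$, satisfies
$$\|Q^+\|_T\le\kappa\|f\|_T+K[N]_T,\qquad\text{where}\quad[N]_T^2=|N(0)|^2+\sum_{n=0}^{T-1}(\operatorname{osc}_nN)^2.\tag{4}$$
Without reflection, the transfer function from $f$ to $Q$ is $H(s)=s^2/(s^2+as+1)$. Put $b=1-a^2/2$. Since $|H(i\omega)|^{-2}=1-2b\omega^{-2}+\omega^{-4}$,
$$\kappa_0(a):=\sup_\omega|H(i\omega)|=\big(1-(b^+)^2\big)^{-1/2}.$$

**Proposition 4.** *(i) Every $\kappa>\kappa_0(a)$ is a gain bound.*

*(ii) For each $\nu>1$, the number $\nu/(2a)$ is a gain bound for all sufficiently small $a$.*

Condition (2) is equivalent to $b<\sqrt{1-\alpha^2}$, that is, to $\alpha\kappa_0(a)<1$. It therefore implies:
$$\text{there is a gain bound }\kappa\text{ with }\alpha\kappa<1.\tag{5}$$
The proofs of Theorems 1 and 2 use only (5).

### 5.1 Storage functions

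For $z=(p,w)\in\mathbb R^2$ and $f\ge0$, write
$$q=p+f,\qquad \sigma=w+ap,\qquad u=w+aq=\sigma+af .$$
In the variables $p=Q-f$ and $w=U-c-aQ$, the dynamics without noise or reflection are $p'=-u$, $w'=q$. Accordingly, let $\mathcal DV=-uV_p+qV_w$.

Let $V$ be $C^1$, positively homogeneous of degree two, and positive away from the origin. We call $V$ *$\kappa$-admissible* if:

**(V1)** $\mathcal DV\le\kappa^2f^2-(q^+)^2$ for all $z$ and all $f\ge0$.

**(V2)** If $p\le0$, $\sigma<0$ and $V_w>0$, then $V\ge V(0,-1)\sigma^2$.

Reflection pushes $w$ upward. Property (V2) will ensure that this can increase $V$ only where $V$ is large enough to be truncated.

**Lemma 1.** *For $0<a\le2$ there is a $\kappa_0(a)$-admissible function.*

*Proof.* First let $a^2\le2$, and take
$$V=\kappa_0^2a(p^2+apw+w^2)=\kappa_0^2a(p^2-ap\sigma+\sigma^2).$$
Expanding both sides verifies
$$\mathcal DV=\kappa_0^2f^2-q^2-\kappa_0^2(bq-p-aw)^2,$$
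which gives (V1). Under the hypotheses of (V2), $|p|>2|\sigma|/a\ge a|\sigma|$. Hence $p^2-ap\sigma\ge0$, as required.

Now let $2<a^2\le4$, so that $\kappa_0=1$. Put $v_1=w+p/a$ and $v_2=w+ap/2$, and take
$$V=\frac{p^2}a+\frac4{a^3}\big[(v_1^-)^2+(v_2^+)^2\big].$$
Since $\mathcal Dv_1=-w/a$ and $\mathcal Dv_2=bq-aw/2$,
$$\Gamma:=\mathcal DV-f^2+q^2=-\frac{2pv_2}a+\frac8{a^4}v_1^-w+\frac8{a^3}v_2^+\Big(bq-\frac{aw}2\Big).$$
Property (V1) says that $\Gamma\le(q^-)^2$. Note that $v_2-v_1$ has the sign of $p$. There are three cases.

- *$v_2>0$.* Here $v_1^-w\le0$, because $v_1<0<w$ would give $p<0$ and then $v_2<0$. Substituting $w=v_2-ap/2$ in the last term and using $-a^2/2\le b\le0$, we get
$$\Gamma\le-\frac{4v_2^2}{a^2}+\frac{8b}{a^3}v_2q\le-\frac{4v_2^2}{a^2}+\frac4av_2q^-\le(q^-)^2 .$$
- *$v_2\le0\le v_1$.* Here $p\le0$, so $\Gamma=-2pv_2/a\le0$.
- *$v_2\le0$ and $v_1<0$.* With $s=2/a^2\in[\frac12,1]$, we have $-\Gamma=p^2+\frac2a(1+s^2)pw+2s^2w^2$. This form is nonnegative if $(1+s^2)^2\le4s$. That inequality holds at $s=\frac12$ and $s=1$, and between them by convexity.

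Finally, $V_w>0$ requires $v_2=\sigma-ap/2>0$. Under the hypotheses of (V2) this gives $|p|>2|\sigma|/a$. So $V\ge4\sigma^2/a^3=V(0,-1)\sigma^2$. $\Box$

**Lemma 2.** *For each $\nu>1$ there is $K$ such that, for all small $a$, a $\kappa$-admissible function exists with $\kappa^2=\nu^2/(4a^2)+K$.*

*Proof.* In this proof, constants depend only on $\nu$. The function $\phi(z)=(w^+)^2/\nu^2-(p^-)^2$ has a negative mean, say $-2\eta$, on the unit circle. Integrating in the polar angle gives a $C^1$ function $\Psi$, homogeneous of degree two, with
$$p\Psi_w-w\Psi_p=-\phi-2\eta|z|^2.$$
Take $V=|z|^2/(2a)+\Psi$, which is positive away from the origin for small $a$. Then
$$\mathcal DV\le-p^2-pf+wf/a-\phi-2\eta|z|^2+K(a|z|^2+|z|f).$$
Since $f\ge0$, we have $wf/a\le(w^+)^2/\nu^2+\nu^2f^2/(4a^2)$ and $q^+\le p^++f$. Therefore
$$\mathcal DV+(q^+)^2\le\Big(\frac{\nu^2}{4a^2}+1\Big)f^2-2\eta|z|^2+K(a|z|^2+|z|f).$$
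This gives (V1) for small $a$.

On the unit circle, $V_w>0$ implies $w\ge-Ka$. If also $\sigma<0$, then $|\sigma|\le Ka$, and so $V(0,-1)\sigma^2\le Ka<V$. This gives (V2). $\Box$

**Lemma 3.** *Suppose a $\kappa'$-admissible function exists, and let $\kappa>\kappa'$. Then there are a $\kappa$-admissible $V$, and constants $\eta_0,\delta_0>0$ and $C_3>V(0,-1)$, such that*
$$\mathcal DV\le\kappa^2f^2-(q^+)^2-\eta_0|z|^2\quad(f\ge0),\tag{6}$$
$$\sigma<0,\quad p\le\delta_0|\sigma|,\quad V_w\ge0\quad\Longrightarrow\quad V\ge C_3\sigma^2.\tag{7}$$

*Proof.* Let $V^0$ be the given function, and let $V^1=p^2+\sigma^2-\eta p\sigma$. At $f=0$,
$$\mathcal DV^1=-(2a-\eta)\sigma^2-\eta p^2+\eta ap\sigma .$$
Fix $\eta\in(0,1)$ so small that this form is negative definite and that, on the line $\sigma=-1$,

- $V^0>V^0(0,-1)$ for $|p|\ge2/\eta$, and
- $V^0_w<0$ for $|p|\le\eta$.

The last requirement can be met because $V^0_w(0,-1)=-2V^0(0,-1)$. For small $\eta'>0$, the function $V=V^0+\eta'V^1$ satisfies (6).

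Consider a point with $\sigma=-1$, $p\le0$ and $V_w\ge0$. If $|p|<2/\eta$, then $V^1_w=\eta|p|-2<0$, so $V^0_w>0$. Thus, whether or not $|p|<2/\eta$, we have $V^0\ge V^0(0,-1)$ and $|p|>\eta$. The latter gives $V^1>1$, and hence $V>V(0,-1)$.

These points form a closed set, and $V\to\infty$ at infinity. So $V\ge C_3$ on this set, for some $C_3>V(0,-1)$. Also, $V_w<0$ for $\sigma=-1$ and $0\le p\le\delta_0$, if $\delta_0$ is small. Homogeneity now gives (7). $\Box$

### 5.2 Proof of Proposition 4

*Step 1: smoothing.* Let $\tilde N$ interpolate $N$ linearly between integers. Set
$$p=Q-f-(N_1-\tilde N_1),\qquad w=U-c-aQ-(N_2-\tilde N_2),$$
and define $z,q,\sigma,u$ as above. Then $p$ and $w-L$ are absolutely continuous, and $z(0)=N(0)$. Let
$$\theta(t)=K\max_{0\le n<T}e^{-|t-n|/(2a)}\big(\operatorname{osc}_nN+|N(0)|1\{n=0\}\big).$$
If $K=K(a)$ is large enough, then $|z(0)|\le\theta(0)$ and, on $[0,T]$,
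$$|q-Q|\le\theta,\quad|u-(U-c)|\le\theta,\quad|p'+u|\le\theta,\quad|(w-L)'-q|\le\theta .\tag{8}$$
Moreover, $|\theta'|\le\theta/(2a)$ and $\theta(0)+\|\theta\|_T\le K[N]_T$. It suffices to prove (4) with $q^+$ in place of $Q^+$.

*Step 2: the case $a\ge2$.* Solving the linear equations in (8) gives
$$q=Hf-g*dL+e,\qquad \|e\|_T\le K[N]_T ,$$
where $g$ has Laplace transform $1/(s^2+as+1)$. Both poles are real, so $g\ge0$. Thus $q^+\le|Hf|+|e|$, and Proposition 1 gives (4).

By Lemmas 1–3, the remaining claims follow once we show that (6) and (7), with $\kappa\ge1$, imply (4).

*Step 3: the location of reflection.* Since $U\ge0$, we have $q=(u-w)/a\ge-(c+w+\theta)/a$. Therefore
$$d(w+c)\ge-\big[(w+c)/a+(1+1/a)\theta\big]dt.$$
Integrating, and using $\theta(s)\le\theta(t)e^{(t-s)/(2a)}$, gives $w\ge-c-(2a+3)\theta$. When $U=0$, we have $\sigma\le u\le-c+\theta$, and so $ap=\sigma-w\le(2a+4)\theta$. Hence, for some $k_1=k_1(a)$,
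$$w\ge-c-k_1\theta\ \text{ always};\qquad \sigma\le-c+\theta\ \text{ and }\ p\le k_1\theta\ \text{ when }U=0.\tag{9}$$
The last two inequalities also hold along the whole segment traversed by $w$ in a jump of $L$. Indeed, $p$ is constant on that segment, and $\sigma$ is largest at its end.

*Step 4: truncation.* Choose $V(0,-1)<C_1<C_2<C_3$. By homogeneity and continuity, there is $m\ge1/a$ such that $V\le C_1w^2+mp^2$ whenever $w\le0$. Choose $\delta\in(0,1)$ so small that
$$C_1(1+k_1\delta)^2\le C_2,\qquad k_1\delta\le\delta_0(1-\delta),\qquad C_3(1-\delta)^2>C_2+mk_1^2\delta^2 .$$
Put $m_1=mk_1^2+C_2/\delta^2$, and define
$$V^*=C_2c^2+m(p^+)^2,\qquad\Phi=\max\{\min\{V,V^*\},\,m_1\theta^2\}.$$

We claim that reflection never increases $\Phi$. Only $V$ depends on $w$. So it suffices to show that $V_w<0$ at a point of reflection with $m_1\theta^2<V\le V^*$. At such a point, (9) gives $m_1\theta^2<C_2c^2+mk_1^2\theta^2$, that is, $\theta<\delta c$. Then $\sigma\le-(1-\delta)c$ and $p\le k_1\delta c\le\delta_0|\sigma|$. If $V_w\ge0$, then (7) gives $V\ge C_3(1-\delta)^2c^2>V^*$, a contradiction.

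*Step 5: dissipation.* By Step 4, the jumps of $\Phi$ are nonpositive. Using Proposition 2, we show that between jumps
$$\Phi'+(q^+)^2\le(\kappa f+K\theta)^2\quad\text{a.e.}\tag{10}$$

- *$\Phi=m_1\theta^2$.* Since $\min\{V,V^*\}\ge(p^+)^2/K$, we have $q^+\le f+K\theta$. Also $\Phi'\le K\theta^2$.
- *$\Phi=V>m_1\theta^2$.* By (8) and Step 4, $\Phi'\le\mathcal DV+K|z|\theta$. Now apply (6).
- *$\Phi=V^*<V$ and $p\le0$.* Here $\Phi'=0$ and $q^+\le f$.
- *$\Phi=V^*<V$ and $p>0$.* If $w\le0$ and $\theta\le\delta c$, then (9) would give $V\le C_1(1+k_1\delta)^2c^2+mp^2\le V^*$. Hence $w>0$ or $\theta>\delta c$, and in either case $w\ge-K\theta$. Since $q>0$ and $ma\ge1$,
$$\Phi'=2mpp'\le-2pq+Kp\theta\le p^2-2pq+K\theta^2=f^2-q^2+K\theta^2 .$$

This proves (10). Since $\Phi\ge0$ and $\Phi(0)\le K\theta(0)^2$, integration gives $\|q^+\|_T\le\kappa\|f\|_T+K[N]_T$. $\Box$

## 6 Fluid scale analysis and proof of Theorem 1

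Given a fluid trajectory, put $Q=-y$, $U=\beta x$, $c=(1-\alpha)\lambda$ and $f=\alpha G*Q^+$. Then (3) holds with $L'=\beta l'$, a constant $N_2$, and
$$N_1(t)=Q(0)-r_0(t)-\alpha Q^+(0)G(t)+\alpha\lambda\int_0^t\bar G .$$

**Lemma 4.** *Under (5), $Q^+(t)\to0$ and $f(t)\to0$.*

*Proof.* The function $N_1$ has finite total variation, so $\sup_T[N]_T<\infty$. By (4) and Proposition 1, $(1-\alpha\kappa)\|Q^+\|_T\le K[N]_T$. Thus $Q^+\in L^2[0,\infty)$. Since $k$ is nondecreasing, (1) gives $Q'\le\lambda$. Together these facts force $Q^+\to0$. Then $f\to0$ by dominated convergence. $\Box$

*Conclusion of the proof of Theorem 1.* Let $e=f+N_1-N_1(\infty)$, so that $e\to0$. Put $p=Q-e$ and $\sigma=U-c-ae$. By (3), these functions are locally Lipschitz, and
$$p'=-\sigma-ae,\qquad\sigma'=p-a\sigma+(1-a^2)e+L'.$$
For large $t$, we have $\sigma\le-c/2$ whenever $L'>0$. Hence
$$\tfrac12\big[p^2+(\sigma+c/2)^2\big]'\le\tfrac c2\,p-a\sigma(\sigma+c/2)+o(1)(1+|p|+|\sigma|).$$
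Since $p^+\to0$, the right side is eventually negative whenever $(p,\sigma)$ lies outside a fixed bounded set. So $(p,\sigma)$ is bounded.

Now take $V^1=p^2+\sigma^2-\eta p\sigma$, as in Lemma 3, with $\eta$ small enough that also $\eta\sup|p|<c$. For large $t$, the reflection term $(2\sigma-\eta p)L'$ is nonpositive. Therefore $(V^1)'\le-\eta'V^1+o(1)$ for some $\eta'>0$. It follows that $(p,\sigma)\to0$, that is, $Q\to0$ and $U\to c$. $\Box$

## 7 Proof of Theorem 2

We assume (5) and $\Lambda\ge1$, and put $Q=-Y$, $U=\beta X$, $c=(1-\alpha)\Lambda$.

### 7.1 System equations

Number the customers in order of arrival, beginning with those waiting at time $0$. Customer $i$ arrives at time $t_i\ge0$ and enters service at time $\tau_i\le\infty$. It carries a mark $(S_i,\zeta_i)$, consisting of its service time and the indicator that its agent returns. Acceptances and the events of rule 3 are generated by time changes of unit Poisson processes, independent of the arrivals and marks.

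Let $A$ and $B$ count arrivals and acceptances. Let $J_+$ and $J_-$ count the upward and downward steps of rule 3, and let $J=B+J_++J_-$. Each acceptance lowers $X$ by at least one, so $B+J_-\le X(0)+\gamma A+J_+$. Also $Q^+\le Q^+(0)+A$. Hence $X$, $Y$ and all these counts have finite moments on bounded intervals, and
$$\mathbb EJ(T)\le X(0)+\gamma\Lambda T+2\epsilon\,\mathbb E\int_0^TQ^+.\tag{11}$$

Let $R_0$ count returns of the agents initially in service. Following the infinite-server comparison of [6], define
$$I(t)=Q(0)+A(t)-R_0(t)-\sum_i\zeta_i1\{t_i+S_i\le t\},\qquad f(t)=\sum_i\zeta_i1\{t_i\le t-S_i<\tau_i\}.$$
Then $Q=I-B+f$.

Let $M_1=B-\int U$, and let $M_2$ be $\beta(J_+-J_-)$ minus its compensator. Both are martingales in the filtration that reveals all arrivals and marks at time $0$. Let $L_0$ be the sum of $(\gamma-X)^+$ over acceptances and returns, with $X$ evaluated just before each event. Then (3) holds with
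$$L=\beta L_0+\int Q^-1\{X=0\},\qquad N_1=I-ct-M_1,\qquad N_2=U(0)-c-aQ(0)+M_2 .$$

Put $\Theta_n=\operatorname{osc}_n(I-ct)$ and $\Theta_{-1}=0$. The points $t_i+S_i$ with $t_i>0$ and $\zeta_i=1$ form a Poisson process of intensity $\alpha\Lambda G(t)$. Centering this process and $A$ gives
$$\Theta_n\le\sqrt\Lambda\,(\chi_n^1+\chi_n^2)+d_n .\tag{12}$$
Each of the sequences $(\chi_n^1)$ and $(\chi_n^2)$ consists of independent nonnegative variables. Their eighth moments are at most $K$, by Doob's inequality. The terms $d_n\ge0$ account for the initial state and the drift $\alpha\Lambda\bar G$, and satisfy
$$\sum_nd_n\le R_0(\infty)+Q^+(0)+\Lambda/\mu .$$

The pair $(t_i,\tau_i)$ is determined by the arrivals, the unit Poisson processes and the marks of customers $1,\dots,i-1$. Fix $t$. Let $\phi_i$ be a bounded function of $(t_i,\tau_i,S_i,\zeta_i)$ that vanishes for $t_i>t$, and let $\bar\phi_i$ be its average over the mark. The terms $\phi_i-\bar\phi_i$ are martingale differences in $i$, so
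$$\mathbb E\Big(\sum_i(\phi_i-\bar\phi_i)\Big)^2\le\mathbb E\sum_i\phi_i^2.\tag{13}$$

### 7.2 The customer queue

**Lemma 5.** *We have $\langle(Q^+)^2\rangle+\langle f^2\rangle\le K\Lambda$.*

*Proof.* Note that $Q^+(s)=\sum_i1\{t_i\le s<\tau_i\}$. So (13) gives
$$\mathbb E\big(f-\alpha G*Q^+\big)^2(t)\le\mathbb Ef(t)=\alpha\,\mathbb E(G*Q^+)(t).$$
Let $h_T^2=\mathbb E\|Q^+\|_T^2/T$, which is finite. Then
$$\big(\mathbb E\|f\|_T^2/T\big)^{1/2}\le\alpha h_T+\sqrt{h_T}.$$
By (11), (12) and Doob's inequality, $\mathbb E[N]_T^2/T\le K(\Lambda+h_T)+o(1)$ as $T\to\infty$. Applying (4) to each sample path, we get
$$(1-\alpha\kappa)h_T\le K\sqrt{\Lambda+h_T}+o(1).$$
Thus $\limsup h_T^2\le K\Lambda$, and the bound for $f$ follows. $\Box$

### 7.3 The agent queue

We will show that the long-run rate of $L$ is bounded uniformly in $\Lambda$. This requires two auxiliary processes.

Let $\bar I$ be linear between integers, with $\bar I(n)=I(n)-2\Theta_{n-1}-2\Theta_n$. Put $\xi=I-\bar I$ and $e=\bar I'-c-a\xi$. On $[n,n+1]$, the process $I$ is within $2\Theta_n$ of its linear interpolation. Hence, on this interval,
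$$\xi\ge0,\qquad\xi+|e|\le K(\Theta_{n-1}+\Theta_n+\Theta_{n+1}).\tag{14}$$
In particular, $\langle\xi^2+e^2\rangle\le K\Lambda$. For a constant $k_2$, define
$$F_1(t)=\sum_i\zeta_i\int_0^t1\{t_i\le s<\tau_i,\ S_i>t-s\}\,ds,\qquad F_2(t)=\sup_{s\ge t}\int_t^s\big(|e|-k_2\sqrt\Lambda\big).$$

**Lemma 6.** *For a sufficiently large $k_2=k_2(a)$, we have $\langle F_1^2\rangle\le K(1+\mu^{-2})\Lambda$ and $\langle F_2^2\rangle\le K\Lambda$. Also, $\sup_t\mathbb EF_2(t)^2<\infty$.*

*Proof.* Let $\phi_i$ be the $i$th term of $F_1(t)$. The sum of the $\bar\phi_i$ is
$$\bar F_1(t)=\alpha\int_0^t\bar G(t-s)Q^+(s)\,ds.$$
By Proposition 1 and Lemma 5, $\langle\bar F_1^2\rangle\le K\Lambda/\mu^2$.

The integral in $\phi_i$ is the length of an interval contained in $[t_i,\infty)$. Therefore
$$\phi_i^2\le2\int_0^t(s-t_i)1\{t_i\le s<\tau_i,\ S_i>t-s\}\,ds .$$
If customer $i$ is waiting at time $s$, so is everyone who arrived in $(t_i,s]$. Thus $\Lambda(s-t_i)\le2Q^+(s)+\Delta(s)$, where
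$$\Delta(s)=\sup_{0\le r\le s}\big[\Lambda(s-r)-2(A(s)-A(r))\big].$$
The exponential supermartingale inequality, applied backward from $s$, gives $\mathbb P(\Delta(s)>v)\le\exp(-v/2)$. Averaging over $S_i$ and using (13), we obtain
$$\langle(F_1-\bar F_1)^2\rangle\le\frac2{\mu\Lambda}\big\langle Q^+(2Q^++\Delta)\big\rangle\le\frac K\mu .$$
This proves the first bound.

For $j=1,2$, let $\Sigma_n^j$ be the centered sum of $n$ consecutive terms of $\chi^j$, starting from index $(\lfloor t\rfloor-1)^+$. For large $k_2$, (12) and (14) give
$$F_2(t)\le K\sqrt\Lambda\Big(1+\sum_{j=1}^2\sup_{n\ge0}(\Sigma_n^j-n)\Big)+K\sum_{n\ge t-2}d_n .$$
By independence, $\mathbb E(\Sigma^j_n)^8\le Kn^4$. So each supremum exceeds $v\ge1$ with probability at most $K\sum_nn^4(n+v)^{-8}\le Kv^{-3}$, and has a bounded second moment. The last sum in the display is bounded and tends to zero. The remaining claims follow. $\Box$

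*Conclusion of the proof of Theorem 2.* Both $F_1$ and $F_2$ are locally Lipschitz. We have $F_1'=Q_1-f$, where $Q_1\le Q^+$ is the number of waiting customers with $\zeta_i=1$. Almost everywhere, $F_2'\le k_2\sqrt\Lambda-|e|$, with equality on $\{F_2>0\}$, while $F_2'=0$ on $\{F_2=0\}$. So $r=F_2'-e$ satisfies
$$r\le k_2\sqrt\Lambda,\qquad|r|\le2|e|+k_2\sqrt\Lambda .$$

Define
$$D=aF_1+F_2+f+\xi,\qquad P=D-Q,\qquad\sigma=U-c-a(f+\xi).$$
Then $D\ge0$ and $\langle D^2\rangle\le K(1+\mu^{-2})\Lambda$. Because $f+\xi\ge0$, we have $\sigma\le-c$ whenever $U=0$. From $Q=\bar I-B+f+\xi$ and (3),
$$
\begin{aligned}
dP&=(\sigma+aQ_1+r)\,dt+dM_1,\\
d\sigma&=(-P-a\sigma+D+ae-a^2f)\,dt+dM_2-a\,dM_1+dL .
\end{aligned}
$$

Apply the change of variables formula to $(P^2+\sigma^2)/2$. The terms $\pm P\sigma$ cancel. The remaining drift terms satisfy
$$PQ_1\le DQ^+,\qquad Pr\le(D+Q^+)|r|+k_2\sqrt\Lambda\,Q^-,$$
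$$-a\sigma^2+\sigma(D+ae-a^2f)\le K(D^2+e^2).$$
The martingale integrals have mean zero, and the squared martingale jumps contribute at most $KJ(T)$. Reflection contributes at most $\int\sigma\,dL\le-cL(T)$. At a jump, this follows by applying the martingale jump first and then using $\frac12\sigma^2-\frac12(\sigma-\Delta L)^2\le\sigma\Delta L$, with $\sigma$ the value after the jump.

Taking expectations and using (11) and Lemmas 5 and 6, we get
$$c\,\mathbb EL(T)\le K(1+\mu^{-2})\Lambda T+k_2\sqrt\Lambda\,\mathbb E\int_0^TQ^-+o(T).\tag{15}$$

Next, average the inequality $Q^+(T)\le Q^+(s)+A(T)-A(s)$ over $s\in[T-1,T]$. By Lemma 5, this gives $\mathbb EQ^+(T)=O(\sqrt T)$. Since $U-aQ\ge-aQ^+$, the second equation of (3) yields
$$\mathbb E\int_0^TQ^-\le\mathbb E\int_0^TQ^++\mathbb EL(T)+o(T).\tag{16}$$

Choose $\Lambda_0\ge1$ so that $k_2\sqrt\Lambda\le c/2$ for $\Lambda\ge\Lambda_0$. Substituting (16) into (15) gives
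$$\limsup_{T\to\infty}\mathbb EL(T)/T\le K(1+\mu^{-2}).$$
Now (16) gives the second inequality of the theorem. The first is contained in Lemma 5. $\Box$

## 8 Proof of Theorem 3

**Lemma 7.** *Let $Q$ be a nonzero Lipschitz function on $\mathbb R$ with period $2\pi/\omega$, and let $f(t)=\alpha\int_0^\infty Q^+(t-s)\,G(ds)$. Suppose their Fourier coefficients satisfy*
$$\hat Q_j=H(ij\omega)\hat f_j\quad\text{for all }j\in\mathbb Z.\tag{17}$$
*Then the fluid model oscillates.*

*Proof.* Since $H(0)=0$, the function $Q$ has mean zero. Let $w$ be its antiderivative with mean zero, and let $u=w+aQ$. Then (17) gives $Q'=f'-u$.

These relations are preserved under multiplication by a positive constant. So we may make the amplitude arbitrarily small, and assume $|u|<c=(1-\alpha)\lambda$ and $|Q'|<\lambda$. Define $k(t)=\lambda t+Q^+(0)-Q^+(t)$ on $\mathbb R$, and put
$$r_0(t)=\alpha\int_0^\infty\big[k((t-s)\wedge0)-k(-s)\big]\,G(ds).$$
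This function is nondecreasing, Lipschitz and bounded by $2\lambda/\mu$. Moreover,
$$r_0(t)+\alpha(G*k)(t)=\alpha\lambda t-f(t)+f(0).$$
Hence $x=(c+u)/\beta$ and $y=-Q$ solve (1), with $l'=0$. $\Box$

*Proof of part (i).* We have $\alpha|H(i)|=\sqrt\rho\ge\pi$, while $\alpha|H(i\omega)|\to\alpha$ as $\omega\to\infty$. So $\alpha|H(i\omega)|=\pi$ for some $\omega\ge1$. Choose $s_0>\pi/(2\omega)$, as large as desired, such that $\alpha H(i\omega)e^{-i\omega s_0}=\pi$.

Let $G$ be uniform on the interval of length $\pi/\omega$ centered at $s_0$, and let $Q(t)=\cos\omega t$. In the decomposition $Q^+=(Q+|Q|)/2$, the term $|Q|$ has period $\pi/\omega$, so $G$ averages it to a constant. Consequently,
$$f(t)=\frac\alpha\pi\big(1+\cos\omega(t-s_0)\big),$$
and (17) holds. $\Box$

*Proof of part (ii).* Suppose first that $\rho\le4-\delta$. Choose $\nu>1$ with $\nu\sqrt{4-\delta}<2$. By Proposition 4(ii), there is $a_0$ such that $\kappa=\nu/(2a)$ is a gain bound for $a\le a_0$. For these $a$, we have $\alpha\kappa=\nu\sqrt\rho/2<1$. For $a>a_0$, we have $\alpha\kappa_0(a)\le\alpha\kappa_0(a_0)<1$ once $\alpha$ is small. In both cases (5) holds, and Sections 6 and 7 apply.

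Now suppose that $\rho\ge4+\delta$. For $(\omega,\varphi)\in[1,2]\times[\pi,3\pi]$, consider the deterministic service time $s_0=\varphi/\omega$. We look for a solution of (17) of the form
$$Q(t)=\cos\omega t+h(\omega t),$$
where $h$ is a real $2\pi$-periodic function containing only harmonics $|j|\ge2$.

Let $\mathcal M$ multiply the $j$th Fourier coefficient by $\alpha H(ij\omega)e^{-ij\varphi}$ for $|j|\ge2$, and by zero otherwise. For $|j|\ge2$, the equations (17) say that
$$h=\mathcal M(\cos+h)^+ .$$
For these $j$ we have $|H(ij\omega)|\le4/3$. So, for $\alpha\le3/8$, the right side is a contraction in $L^2$ of the circle with normalized measure, with constant $4\alpha/3\le\frac12$. Its fixed point depends continuously on $(\omega,\varphi)$ and has norm at most $3\alpha$.

Let $\psi(\omega,\varphi)$ be twice the first Fourier coefficient of $(\cos+h)^+$. Then $|\psi-\frac12|\le6\alpha$. Equation (17) is trivial for $j=0$. For $j=\pm1$ it reads $\alpha H(i\omega)\psi e^{-i\varphi}=1$, which follows from
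$$\alpha|H(i\omega)||\psi|-1=0,\qquad 2\pi+\arg H(i\omega)+\arg\psi-\varphi=0 .$$

Let $\alpha$ be small, depending only on $\delta$. At $\omega=1$, the first expression is at least $\sqrt{4+\delta}\,(\frac12-6\alpha)-1>0$. At $\omega=2$ it is negative. Also, $0<\arg H(i\omega)\le\pi/2$ and $|\arg\psi|<\pi/4$. So the second expression is positive at $\varphi=\pi$ and negative at $\varphi=3\pi$. Proposition 3 gives a common zero.

It remains to check that $Q$ is Lipschitz. By (17), the function $p=Q-f$ is absolutely continuous, with $p'=-(w+aQ)$ and $w$ as in Lemma 7. The equation
$$Q=p+\alpha Q^+(\cdot-s_0)$$
is a contraction both on periodic $L^2$ functions and on periodic continuous functions. So $Q$ is continuous, and then $p\in C^1$. The same equation gives $\sup|Q(\cdot+t)-Q|\le|t|\sup|p'|/(1-\alpha)$. Lemma 7 completes the proof. $\Box$

## 9 Examples

**Example 1.** In Examples 1–4 of [3], global stability was observed numerically. The first three satisfy $\epsilon\le\beta\gamma^2/2$. The fourth has
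$$\alpha=0.5,\quad\beta=1,\quad\gamma=2,\quad\epsilon=3,$$
and meets neither sufficient condition of [3]. Here $\rho=3/16$, so (2) holds. Theorems 1 and 2 therefore apply to all four, with any service time distribution of finite mean.

**Example 2.** Take
$$\alpha=0.5,\quad\beta=1,\quad\gamma=1,\quad\epsilon=4\pi^2,$$
so that $\rho=\pi^2$. With service times uniform on $[1,3/2]$, the proof of Theorem 3(i) gives trajectories with $y(t)=-\delta\cos2\pi t$ for all small $\delta>0$.

With exponential service, the system is locally stable whenever $\gamma>(\alpha+\sqrt{\alpha^2+4\alpha})\mu/(2\beta)$, by [4, Corollary 12]. For the same mean $5/4$, this condition reads $1>0.8$. So changing the shape of the distribution, with the mean fixed, can destroy stability.

## 10 Conclusions

The rule $\epsilon\le\beta\gamma^2/2$ uses only the agents' acceptance rate. It gives global fluid stability for every $\alpha<1$ and every service time distribution with finite mean. For integer $\gamma$, it also gives long-run mean queues that are $O(\sqrt\Lambda)$. Some restriction on $\rho$ is necessary for distribution-free fluid stability, and the critical value tends to $4$ as $\alpha\to0$.

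For fixed $\alpha$, we have not determined the exact boundary, which lies between the right side of (2) and $\pi^2$. Our oscillation results concern the fluid model only, and the size of the stochastic queues in that regime remains open. It would also be useful to treat abandonment, and invitations that cannot be withdrawn.
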